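# The orders of the likelihood ratio for regression with multistage designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the likelihood ratio test statistic (LRTS) in regression when at most $n$ observations are collected in $r$ stages, and the covariates of each stage may depend on earlier responses. For a shift of unknown size on an unknown member of an arbitrary class of sets, we show that the worst-case LRTS obeys one of exactly six laws, uniformly in $1\le r\le n$:
$$1+\log\min(r,\log n),\qquad r+\log\log n,\qquad \log n,\qquad r+\log n,\qquad r\log(en/r),\qquad n.$$
Each law has a combinatorial characterization. We also treat real-valued classes of finite VC-dimension. For neural networks with one input, the $\log n$ bound for fixed designs survives $\log n/\log\log n$ stages. With two inputs, it is multiplied by the number of stages.

## 1 Introduction

Three orders recur in the asymptotics of the LRTS. It is bounded in probability in regular models. It grows like $\log\log n$ in the change point problem (Darling and Erdős 1956, Csörgő and Horváth 1997). It reaches $\log n$ for neural networks that can approximate a point mass (Hagiwara et al. 2001, Fukumizu 2003).

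Fukumizu and Hagiwara (2003) prove that, for a class of finite VC-dimension, no design produces an order above $\log n$. Chardon et al. (2026) determine the worst case over designs for linear logistic regression. In both works the responses are independent given all the covariates. This excludes experiments in which one looks at the data before deciding where to sample next.

We ask what each such look can add to the LRTS. Applying the fixed-design bound to each of $r$ stages gives $r\log(en/r)$, and the question is when this multiplication really occurs. We answer it completely for a shift on an unknown set. For a VC class, either the multiplication occurs in full, or the stages cost only an additive $O(r)$. Half-planes are of the first kind and intervals of the second. Altogether there are six growth laws, which for $r=1$ reduce to the three familiar orders and the trivial order $n$.

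Earlier results concern the two ends of the range of $r$. For $r=1$, Alexander (1987) and Giné and Koltchinskii (2006) obtain $\log\log n$ bounds for normalized empirical processes of bounded capacity. Hanneke and Yang (2015) identify the worst-case capacity with the star number, which Foster et al. (2021) extend to real-valued classes. Our fixed-design estimates adapt these ideas. For $r=n$, logarithmic bounds are known for linear regression with bounded covariates (Lai and Wei 1982), and the Littlestone dimension characterizes uniform laws of large numbers (Alon et al. 2021; see also Block et al. 2021). These indices do not settle the intermediate range: intervals and half-planes both have finite VC-dimension, infinite star number and infinite Littlestone dimension.

Our main tool is a rank that counts how many large stars can be nested. It is a finite-depth relative of the star trees that Hanneke et al. (2024) use in active learning. At each stage, a candidate set either lowers this rank or belongs to a family that contributes only $O(1)$ at a given shift. For networks with one input the rank is replaced by a height, whose logarithmic increments telescope over the stages.

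## 2 Main theorems

Let the probability model be a nondegenerate exponential family
$$p(y|u)=\exp\{u\eta(y)-\psi(u)\}\,p(y|0),\qquad u\in\mathbb R,$$
with $\eta$ centered so that $\psi'(0)=0$. The Gaussian, logistic and Poisson models are examples. The true regression function is zero. Any other constant is covered by shifting $u$, and in the Gaussian model any true function is covered by subtracting it. Thus the responses $Y_1,Y_2,\dots$ are i.i.d., and we put $\xi_i=\eta(Y_i)$.

An *$(n,r)$-design* chooses $r$ successive batches of points $X_i$ in a set $\mathcal X$, with at most $n$ points in total. Each batch, including its size, is a function of the responses to the earlier batches. Points may be repeated, and batches may be empty. For a class $\mathcal F$ of functions on $\mathcal X$, define
$$L(\varphi)=\sum_i\log\frac{p(Y_i|\varphi(X_i))}{p(Y_i|0)},\qquad 
\Lambda_{\mathcal F}(n,r)=\sup_{(n,r)\text{-designs}}E\sup_{\varphi\in\mathcal F}L(\varphi).$$
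Throughout, $n\ge3$ and $1\le r\le n$. We take measurability for granted; it is automatic for countable $\mathcal X$.

Let $\mathcal C$ be a class of subsets of $\mathcal X$ with a nonempty member. We write $\Lambda_{\mathcal C}$ for the *shift model* $\mathcal F=\{a\mathbf 1_A: a\in\mathbb R,\ A\in\mathcal C\}$. Besides the VC-dimension we need two recursively defined indices. Both equal $-1$ for the empty class and are at least $0$ otherwise.

* The *Littlestone dimension* satisfies $\dim_L\mathcal D\ge k+1$ when, for some $x$, both $\{A\in\mathcal D:x\in A\}$ and $\{A\in\mathcal D:x\notin A\}$ have dimension at least $k$.
* For $m\ge2$, we put $\rho_m(\mathcal D)\ge k+1$ when there are distinct $x_1,\dots,x_m$ such that every class
$$\mathcal D_i=\{A\in\mathcal D: A\cap\{x_1,\dots,x_m\}=\{x_i\}\}$$
has $\rho_m(\mathcal D_i)\ge k$.

The points form a *star* of size $m$ if all the $\mathcal D_i$ are nonempty. The index $\rho_m(\mathcal D)$ is nondecreasing in $\mathcal D$ and nonincreasing in $m$. The *star rank* is $\rho=\min_m\rho_m(\mathcal C)$.

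We have $\rho_2\le\dim_L$, and a shattered set of size $mk$ gives $\rho_m\ge k$. Hence every class has exactly one of the following types.

**Theorem 1.** *Up to factors depending only on $\mathcal C$ and the probability model, $\Lambda_{\mathcal C}(n,r)$ is given, for all $n$ and $r$, by the following table.*

| Type | Condition | Order of $\Lambda_{\mathcal C}(n,r)$ |
|---|---|---|
| I | $\rho=0$, $\dim_L\mathcal C<\infty$ | $1+\log\min(r,\log n)$ |
| II | $\rho=0$, $\dim_L\mathcal C=\infty$ | $r+\log\log n$ |
| III | $\rho\ge1$, $\dim_L\mathcal C<\infty$ | $\log n$ |
| IV | $1\le\rho<\infty$, $\dim_L\mathcal C=\infty$ | $r+\log n$ |
| V | $\rho=\infty$, $\dim_{VC}\mathcal C<\infty$ | $r\log(en/r)$ |
| VI | $\dim_{VC}\mathcal C=\infty$ | $n$ |

The next theorem concerns leading constants. Part (b) shows that the Darling–Erdős constant is shared by every class of type II.

**Theorem 2.** *(a) Let $d=\dim_{VC}\mathcal C<\infty$. For fixed $r$ and $n\to\infty$,*
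$$\min(r,\rho)-o(1)\le\frac{\Lambda_{\mathcal C}(n,r)}{\log n}\le d\min(r,\rho)+o(1).$$
*(b) If $\mathcal C$ is of type II and $r=o(\log\log n)$, then $\Lambda_{\mathcal C}(n,r)=(1+o(1))\log\log n$.*

All six types occur. Finite classes are of type I, half-lines of type II, the singletons of an infinite set of type III, and its finite subsets of type VI.

Intervals are of type IV. They have stars of every size, but the intervals containing a given point have no star of size three, so $\rho=1$.

The quadrants $\{x\in\mathbb R^2:x\le z\}$ are of type V. In any nonempty open set of corners $z$, choose $x_1,\dots,x_m$ on a line of slope $-1$. Each $\mathcal D_i$ again contains a nonempty open set of corners, so the construction can be repeated forever. The same argument applies to half-planes, with the points on a slightly curved arc.

Theorem 1 also covers the model of all functions that are constant on the cells of an unknown partition, taken from any family of partitions with at most $k$ cells. If $\mathcal C$ is the class of cells, then $\Lambda_{\mathcal C}\le\Lambda_{\mathcal F}\le k\Lambda_{\mathcal C}$. Thus one change point gives $r+\log\log n$, several give $r+\log n$, and regression trees in the plane with $k\ge3$ leaves give $r\log(en/r)$.

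We turn to real-valued classes, for which $\dim_{VC}$ refers to the subgraphs. Say that $\mathcal F$ *approximates point masses* if for every $m\ge2$ there are $x_1,\dots,x_m$ and $\varphi_1,\dots,\varphi_m\in\mathcal F$ with
$$|\varphi_i(x_i)|>m|\varphi_i(x_j)|\qquad(j\ne i).\tag{1}$$

**Theorem 3.** *Assume the Gaussian or the logistic model, and $\dim_{VC}\mathcal F<\infty$. The following hold with $C$ independent of $n$ and $r$.*

*(a) $\Lambda_{\mathcal F}(n,r)\le Cr\log(en/r)$.*

*(b) Suppose $\mathcal X=\mathbb R$ and, for some $k$, each $\varphi\in\mathcal F$ is monotone on each of at most $k$ intervals partitioning $\mathbb R$. Then*
$$\Lambda_{\mathcal F}(n,r)\le C(\log n+r\log\log n).$$

*(c) If $\mathcal F$ does not approximate point masses, then $\Lambda_{\mathcal F}(n,r)\le Cr\log\log n$. If it does, and it is closed under multiplication by real numbers, then $\Lambda_{\mathcal F}(n,1)\ge(1-o(1))\log n$.*

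We do not claim that the dependence on $r$ in (b) and (c) is sharp. For conic models and fixed designs, (c) shows that approximation of point masses is the only way to exceed $\log\log n$.

As an application, take a network with one hidden layer of at least two logistic sigmoid units and unrestricted weights. Its VC-dimension is finite, and with one input its number of monotone pieces is bounded, by o-minimality (Wilkie 1996, van den Dries 1998). On finite sets it approximates the shift model of intervals, and with two or more inputs that of half-planes. Therefore:

* with one input, $\Lambda_{\mathcal F}(n,r)\asymp\log n$ for all $r\le\log n/\log\log n$;
* with two or more inputs, $\Lambda_{\mathcal F}(n,r)\asymp r\log(en/r)$ for all $r$.

## 3 Proof of the theorems

Positive constants $C,c$ may change from line to line. They never depend on $n$, $r$, the design or the shift $a$. For a set $T$ of indices, write
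$$S(T)=\sum_{i\in T}\xi_i,\qquad \ell_a(T)=aS(T)-|T|\psi(a),\qquad \ell^*(T)=\sup_a\ell_a(T).$$
In this notation, $A\in\mathcal C$ stands for the set of observations with $X_i\in A$. With $I(z)=\sup_a(az-\psi(a))$, we have $\ell^*(T)=|T|\,I(S(T)/|T|)$ for nonempty $T$. For fixed $T$, Chernoff's bound gives
$$\mathrm{Prob}(\ell^*(T)>z)\le2e^{-z}.\tag{2}$$

We use two standard facts on VC classes (van der Vaart and Wellner 1996, Section 2.6). A class of sets of dimension $d$ has at most $(b+1)^d$ traces on $b$ points. A class of vectors of subgraph dimension $d$ and envelope $\bar g$ has Euclidean packing numbers at most $(C/\delta)^{2d}$ at distance $\delta\|\bar g\|$, for $0<\delta\le1$. We also use the Orlicz norm $\|Z\|_{\exp}=\inf\{t>0:Ee^{|Z|/t}\le2\}$.

The first lemma discretizes the shift by a familiar peeling argument (see Garivier and Cappé 2011).

**Lemma 4.** *For $q>1$ there are a set $\Gamma\subset\mathbb R$ with $|\Gamma|\le C\log n$ and a random variable $R$ with $ER\le C$ such that, almost surely,*
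$$\ell^*(T)\le q\max_{a\in\Gamma}\ell_a(T)+R\qquad\text{for all }T\subset\{1,\dots,n\}.$$

*Proof.* The function $\kappa(a)=a\psi'(a)-\psi(a)=I(\psi'(a))$ is strictly monotone on each side of zero. Let $\Gamma$ consist of $0$ and all $a$ for which $\kappa(a)$ is an integer power of $q$ in $[1/(qn),n]$. Put $z=S(T)/|T|$.

If $I(z)\le1/n$, then $\ell^*(T)\le1$. If $I(z)>n$, convexity gives $\ell^*(T)\le n\sum_{i\le n}I(\xi_i)\mathbf 1\{I(\xi_i)>n\}$, whose mean is bounded by (2).

Otherwise take $j$ with $q^j<I(z)\le q^{j+1}$. Since $z$ lies in the closure of the range of $\psi'$, there is $a$ with $\kappa(a)=q^j$ and $\psi'(a)$ between $0$ and $z$. Then $\ell_a(T)\ge|T|\kappa(a)\ge\ell^*(T)/q$. □

**Lemma 5.** *Let $0<\theta<1$, and let $\mathcal T$ be a family of subsets of a finite index set with no star of size $m$. There is $K$, depending only on $m$, $\theta$ and the probability model, such that $E\max_{T\in\mathcal T}e^{\theta\ell_a(T)}\le K$ for all $a$.*

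*Proof.* A shattered set is a star, so $\dim_{VC}\mathcal T<m$. Moreover, the union of all members of size at most $N$ has at most $mN$ elements (cf. Hanneke and Yang 2015). Indeed, each member of a minimal subcover of this union has a private element, and these elements form a star.

Let $\theta'=(1+\theta)/2$. The function $\theta'\psi(a)-\psi(\theta'a)$ increases as $a$ moves away from zero, and is at least $ca^2$ on $[-1,1]$. Hence
$$Ee^{\theta'\ell_a(T)}\le\exp\{-c\min(a^2,1)|T|\}.\tag{3}$$
For $|a|\ge1$ we sum (3) over $\mathcal T$, which has at most $(mN+1)^m$ members of size $N$. The sum is bounded, and Jensen's inequality finishes this case.

Let $0<|a|<1$. Let $\mathcal T_0$ consist of the members with $a^2|T|\le1$, and $\mathcal T_j$, for $j\ge1$, of those with $2^{j-1}<a^2|T|\le2^j$. All members of $\mathcal T_j$ lie in one set of size at most $b=m2^j/a^2$. In the metric $|T\triangle T'|^{1/2}$, take a $\delta\sqrt b$-net $\mathcal N\subset\mathcal T_j$ of size at most $(C/\delta)^{2m}$. Let $W$ be the maximum of $|S(T)-S(T')|$ over pairs in $\mathcal T_j$ at distance at most $\delta\sqrt b$.

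Bernstein's inequality gives $\|S(T)-S(T')\|_{\exp}\le C|T\triangle T'|^{1/2}$. Chaining in this norm (van der Vaart and Wellner 1996, Theorem 2.2.4) yields
$$\|W\|_{\exp}\le C\delta\log(e/\delta)\sqrt b\le C\sqrt{\delta b}.$$
Let $p$ be the exponent conjugate to $\theta'/\theta$. Choose $\delta=c2^{-j}$ with $c$ so small that $\|aW\|_{\exp}\le1/p$. Since $\psi(a)\delta^2b\le C$,
$$\max_{\mathcal T_j}\ell_a\le\max_{\mathcal N}\ell_a+|a|W+C.$$
Hölder's inequality and (3) now give
$$E\max_{\mathcal T_j}e^{\theta\ell_a}\le C\big(2^{2mj}e^{-c2^j}\big)^{\theta/\theta'},$$
which is summable in $j$. □

The next lemma is the reason for the additive laws.

**Lemma 6.** *Let $\rho<\infty$, $d=\dim_{VC}\mathcal C$ and $0<\theta<1$. There is $K$ such that, for every $a$ and every $(n,r)$-design,*
$$E\sup_{A\in\mathcal C}e^{\theta\ell_a(A)}\le(K+1)^r(n+1)^{d\min(r,\rho)}.$$

*Proof.* Choose $m$ with $\rho_m(\mathcal C)=\rho$, take $K$ from Lemma 5, and put $P=(n+1)^d$. For nonempty $\mathcal D\subset\mathcal C$, let $\Phi_t(\mathcal D)$ be the supremum of $E\sup_{A\in\mathcal D}e^{\theta\ell_a(A)}$ over designs with $t$ batches, each of size at most $n$. We prove by induction on $t$ that
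$$\Phi_t(\mathcal D)\le(K+1)^tP^{\min(t,k)},\qquad k=\rho_m(\mathcal D).$$
The case $t=0$ is trivial.

For each trace $T$ of $\mathcal D$ on the first batch, let $\mathcal D_T$ be the class of members with that trace. Call $T$ *cheap* if $\rho_m(\mathcal D_T)=k$. The cheap traces have no star of size $m$, because such a star would give $\rho_m(\mathcal D)\ge k+1$.

Write $\ell_a'$ for the contribution of the later batches. Then
$$\sup_{A\in\mathcal D}e^{\theta\ell_a(A)}\le\max_{T\text{ cheap}}e^{\theta\ell_a(T)}\sup_{A\in\mathcal D}e^{\theta\ell'_a(A)}+\sum_{T\text{ not cheap}}e^{\theta\ell_a(T)}\sup_{A\in\mathcal D_T}e^{\theta\ell'_a(A)}.$$
Given the first responses, the later batches form a design with $t-1$ stages. By the induction hypothesis, Lemma 5 and $Ee^{\theta\ell_a(T)}\le1$, the mean is at most
$$K(K+1)^{t-1}P^{\min(t-1,k)}+P(K+1)^{t-1}P^{\min(t-1,k-1)},$$
the second term being absent if $k=0$. This completes the induction. □

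Call $(x_1,A_1),\dots,(x_l,A_l)$, with $A_j\in\mathcal C$, *triangular* if $x_j\in A_j\setminus\bigcup_{i<j}A_i$ for all $j$. These are the eluder sequences of Russo and Van Roy (2013). The Ramsey argument below is due to Li et al. (2022).

**Lemma 7.** *If $\dim_L\mathcal C=\infty$, there are triangular sequences of every length. If $\mathcal C$ is of type I, their length is bounded.*

*Proof.* Suppose $x$ witnesses $\dim_L\mathcal D\ge k+1$. By induction, $\{A\in\mathcal D:x\notin A\}$ has a triangular sequence of length $k$. Append a pair $(x,A)$ with $x\in A\in\mathcal D$.

By Ramsey's theorem, a sufficiently long triangular sequence has a subsequence of any prescribed length $l$ in which either $x_i\notin A_j$ for all $i<j$, or $x_i\in A_j$ for all $i<j$. The first case is a star of size $l$. In the second, bisection gives $\dim_L\mathcal C\ge\lfloor\log_2l\rfloor$. □

Part (a) of the following lemma is due to Ben-David et al. (2009). Part (b) adapts the fractional covers of Alon et al. (2021) to our noise.

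**Lemma 8.** *Let $\nu=\dim_L\mathcal C<\infty$. For some filtration, let $x_1,\dots,x_b$ be predictable, and let each $\xi_i$ be adapted and independent of the past.*

*(a) There are at most $(b+1)^\nu$ predictable binary sequences such that, for every outcome and every $A\in\mathcal C$, one of them equals $(\mathbf 1_A(x_i))_{i\le b}$.*

*(b) The variable $W=\max_{A\in\mathcal C,\,l\le b}|\sum_{i\le l}\xi_i\mathbf 1_A(x_i)|$ satisfies*
$$\mathrm{Prob}(W>z\sqrt b)\le2\exp\{-c\min(z^2,z\sqrt b)\}.$$

*Proof.* Given a set $Q$ of times, run the following form of the algorithm of Littlestone (1988), starting from $\mathcal D=\mathcal C$. At time $i$, predict the label of $x_i$ whose subclass of $\mathcal D$ has the larger Littlestone dimension, breaking ties by a fixed rule. If $i\notin Q$, output this label. If $i\in Q$, output the other label and restrict $\mathcal D$ to it.

Each restriction lowers the dimension. Putting into $Q$ the successive times at which the prediction differs from $\mathbf 1_A(x_i)$ therefore gives $|Q|\le\nu$, and proves (a).

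For (b), let $Q=\{t_1,\dots,t_U\}$, where $t_1,\dots,t_\nu$ are uniform on $\{1,\dots,b\}$ and $U$ is uniform on $\{0,\dots,\nu\}$, all independent. Fix the outcome, the set $A$ and an integer $1\le s\le b$. Call the draw *good* if, for $u=0,1,\dots,U$, the following holds after the $u$-th restriction. If the current predictor would make fewer than $s$ further errors, then $U=u$. Otherwise $U>u$, and $t_{u+1}$ is one of its next $s$ error times. A draw is good with probability at least $(s/b)^\nu/(\nu+1)$, and its output then has at most $(\nu+1)(s-1)$ errors.

For $0\le k\le\lceil\log_2b\rceil$, take independent draws with outputs $h^k$, and define goodness using $s=\lceil2^{-k}b\rceil$. Put $h^{-1}=0$, $\Delta^k=h^k-h^{k-1}$ and $\lambda_k=(2^k/b)^{1/2}\le2$. Averaging over the draws,
$$M_k(l)=E_{\rm draws}\exp\sum_{i\le l}\{\lambda_k\Delta_i^k\xi_i-\psi(\lambda_k\Delta_i^k)\}$$
is a positive martingale starting at one. By the maximal inequality, $\|\log\max_lM_k(l)\|_{\exp}\le2$.

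For good draws, $\sum_i\psi(\lambda_k\Delta_i^k)\le C$. Restricting the average to them and using Jensen's inequality gives
$$E_{\rm draws}\Big[\sum_{i\le l}\Delta_i^k\xi_i\ \Big|\ \text{good}\Big]\le\sqrt b\,2^{-k/2}\{\log M_k(l)+C(k+1)\}.$$
The left sides telescope to $\sum_{i\le l}\xi_i\mathbf 1_A(x_i)$, because a good draw at the last level makes no error. The same argument with $-\lambda_k$ then shows $\|W\|_{\exp}\le C_1\sqrt b$.

For $0<\lambda\le1/C_1$, apply this bound conditionally to consecutive blocks of length $\lfloor(C_1\lambda)^{-2}\rfloor$. Since $W$ is subadditive over blocks, $Ee^{\lambda W}\le2e^{C\lambda^2b}$, which implies (b). □

*Proof of Theorems 1 and 2.*

**(i) Upper bounds for types II and IV.** Lemmas 4 and 6 and Jensen's inequality give
$$\Lambda_{\mathcal C}(n,r)\le\frac q\theta\{\log\log n+d\min(r,\rho)\log(n+1)\}+Cr.\tag{4}$$
The factor $q/\theta$ can be taken arbitrarily close to one, at the cost of increasing $C$.

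**(ii) Upper bounds for types III, V and VI.** For a fixed shift, each sequence in Lemma 8(a) defines a likelihood ratio of mean one. Lemma 4 therefore gives $\Lambda_{\mathcal C}\le2\log\{|\Gamma|(n+1)^\nu\}+C$ for type III.

The LRTS is at most the sum of the statistics of the separate batches. By (2), a batch of size $b$ contributes at most $d\log(b+1)+2$ in conditional mean. By concavity,
$$\Lambda_{\mathcal C}(n,r)\le rd\log(1+n/r)+2r,\tag{5}$$
which settles type V. For type VI, use $\Lambda_{\mathcal C}\le nEI(\xi_1)$. The upper bounds in Theorem 2 follow from (4) and (5).

**(iii) Upper bound for type I.** Let $\tau$ bound the length of triangular sequences. For $j\ge0$, call an observation $i$ *$j$-selected* if some $A\in\mathcal C$ contains $X_i$ and at most $2^j$ of $X_1,\dots,X_i$, counted with multiplicity. This property is predictable.

At most $\tau2^j$ observations are $j$-selected. To see this, take the last selected observation and its witness $A$. Delete that observation and the earlier ones in $A$, at most $2^j$ in all, and repeat with the remaining selected observations. The points and witnesses so chosen form a triangular sequence.

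Let $N_t(A)$ be the number of observations in $A$ during the first $t$ stages. Call $j$ *active* at stage $t$ if $2^{j-1}<N_t(A)\le2^j$ for some $A$. This is known before the responses of stage $t$ are seen. At most $2\tau$ values are active at one stage. Indeed, among witnesses for active values of the same parity, each contains more observations than all the smaller ones together, so they give a triangular sequence. Hence at most
$$J=\min(2\tau r,\ 2+\log_2n)$$
values are ever active.

Let $W_j$ be the variable of Lemma 8(b) for the $j$-selected observations, starting with the first stage at which $j$ is active. Put $W_j=0$ if there is no such stage, and let $\zeta=\max_j2^{-j/2}W_j$. Responses along a predictably selected subsequence are again i.i.d. So Lemma 8 applies conditionally at the activation stage, after padding the subsequence to length $\tau2^j$. The activation probabilities sum to at most $J$, and thus
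$$\mathrm{Prob}(\zeta>z)\le2Je^{-cz^2}+2\sum_{j\ge0}e^{-cz2^{j/2}},\qquad E\zeta^4\le C\log^2(eJ).$$

Fix $A$ with $N=N_r(A)\ge1$. The stages with $2^{j-1}<N_t(A)\le2^j$ are consecutive, and their observations in $A$ are all $j$-selected. They contribute at most $2W_j$ to $|S(A)|$. Summing over $j$ gives $|S(A)|\le10\zeta\sqrt N$.

Choose $c_0$ such that $I(z)\le Cz^2$ for $|z|\le c_0$. If $|S(A)|\le c_0N$, then $\ell^*(A)\le C\zeta^2$. Otherwise $N\le C\zeta^2$, and
$$\ell^*(A)\le\sum_{X_i\in A}I(\xi_i)\le2NV,\qquad V=\sup_j2^{-j}\sum_{i\ j\text{-selected}}I(\xi_i).$$
The $j$-th term in $V$ is at most $2^{-j}$ times a sum of $\tau2^j$ independent copies of $I(\xi_1)$. This majorant has bounded mean and variance at most $C2^{-j}$, so $EV^2\le C$. By the Cauchy–Schwarz inequality,
$$E\sup_A\ell^*(A)\le CE[\zeta^2(1+V)]\le C\log(eJ).$$

**(iv) Lower bounds.** Let $c_1=E(\xi_1-\psi(1))_+>0$. One observation gives $\Lambda_{\mathcal C}\ge c_1$, and a shattered set of size $n$ gives $c_1n$ for type VI.

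If $\dim_L\mathcal C=\infty$, observe one splitting point per stage. Pass to the subclass containing it when $\xi_i>\psi(1)$, and to the other subclass otherwise. This gives
$$\Lambda_{\mathcal C}(n,r)\ge c_1r.\tag{6}$$

Now fix a small $\varepsilon>0$, and let $m$ be large. To a block $B$ of at least $\log^2m$ observations assign the shift
$$a=\Big(\frac{2(1-\varepsilon)\log m}{|B|\,\psi''(0)}\Big)^{1/2},$$
and call $B$ *successful* if $\ell_a(B)\ge(1-2\varepsilon)\log m$.

Under $p(y|a)$, the variable $\ell_a(B)$ has mean $(1-\varepsilon+o(1))\log m$ and variance $O(\log m)$. With probability at least $1/2$ it is therefore within $(\varepsilon/2)\log m$ of $(1-\varepsilon)\log m$. Changing measure, the true probability of success is at least $m^{-1+\varepsilon/2}/2$. So among $m$ independent blocks, one is successful with probability $1-o(1)$. Under the true law we also have $E\ell_a(B)^2=O(\log^2m)$. We use these facts in three designs.

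*Nested stars.* Let $k\le\min(r,\rho)$. Take a star witnessing $\rho_m(\mathcal C)\ge k$, and observe a block of size $\lceil\log^2m\rceil$ at each of its points. Choose the point $x_i$ with the largest $\ell_a$, pass to $\mathcal D_i$, and continue for $k$ stages. A member of the final class meets each batch exactly in the chosen block, and $a$ is the same at all stages. The conditional mean gain per stage is at least $(1-3\varepsilon)\log m$. Thus
$$\Lambda_{\mathcal C}(n,r)\ge(1-3\varepsilon)k\log m\qquad\text{if }km\lceil\log^2m\rceil\le n.\tag{7}$$
This proves the lower bound in Theorem 2(a) and, with (6), those for types III and IV. For type V, take $k=r$ and $m=\lfloor\sqrt{n/r}\rfloor$ if $n/r$ exceeds a large constant, and use (6) otherwise.

*A triangular sequence.* For type II, take a triangular sequence of length $m$. In a single stage, observe a block $B_j$ of size $m^{4j}$ at each $x_j$, and let $a_j$ be its assigned shift. The set $A_j$ contains $B_j$ and no later block. The earlier blocks are negligible, since
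$$\sum_{j\le m}\sum_{i<j}E|\ell_{a_j}(B_i)|\le C\sum_{j\le m}\sum_{i<j}\big(a_j|B_i|^{1/2}+a_j^2|B_i|\big)=o(1).\tag{8}$$
As the LRTS is nonnegative, its mean is at least $(1-3\varepsilon)\log m$. The sample size allows $m=m_n=\lfloor\log n/(5\log\log n)\rfloor$. Together with (6), this completes type II and Theorem 2(b).

*Optional stopping.* For type I, let $m=\min(r,m_n)$. Observe blocks of the same sizes, one per stage, at a single point of a member of $\mathcal C$. Stop after the first success. By (8), the mean LRTS is again at least $(1-3\varepsilon)\log m$. If $m$ is bounded, so is the claimed order, and the bound $c_1$ suffices. □

We now prepare for Theorem 3. In the Gaussian model put $h(u)=u$ and $\epsilon_i=Y_i$. In the logistic model put $h(u)=\tanh(u/2)$ and $\epsilon_i=2Y_i-1$, and use $\log(1+z)\le z-z^2/4$ on $(-1,1]$. In both cases,
$$L(\varphi)\le Z(g):=\langle\epsilon,g\rangle-\tfrac14\|g\|^2,\qquad g_i=h(\varphi(X_i)).$$
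Composition with a continuous nondecreasing function does not increase the VC-dimension.

**Lemma 9.** *Let $G\subset\mathbb R^b$ have subgraph dimension at most $d$. Let $\bar g^\sigma$ be the coordinatewise supremum of $|g|$ over $G_\sigma=\{g\in G:\|g\|\le\sigma\}$, and let $Q\ge2$. If $\|\bar g^\sigma\|\le Q\sigma$, then for $\lambda>0$,*
$$\log E\sup_{G_\sigma}e^{\lambda\langle\epsilon,g\rangle}\le C\lambda\sigma\sqrt{\log Q}+C\lambda^2\sigma^2.\tag{9}$$
*If the envelope condition holds for all $\sigma\ge1$, then for $0<\theta\le\theta_0$,*
$$E\sup_G\exp\{\theta(\langle\epsilon,g\rangle-\|g\|^2/8)\}\le Q^C.\tag{10}$$
*Here $C$ and $\theta_0$ depend only on $d$. The condition always holds with $Q=b+1$.*

*Proof.* The covering number of $G_\sigma$ at radius $\delta\sigma$ is at most $(CQ/\delta)^{2d}$. Dudley's integral bounds the mean supremum by $C\sigma\sqrt{\log Q}$. Concentration of convex Lipschitz functions of Gaussian or Rademacher variables (Boucheron et al. 2013) gives (9).

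Splitting $G$ by dyadic values of the norm bounds the left side of (10) by
$$\sum_{\sigma=1,2,4,\dots}\exp\{C\theta\sigma\sqrt{\log Q}+C\theta^2\sigma^2-\theta(\sigma^2-1)/32\}.$$
This is at most $Q^C$ for a small fixed $\theta=\theta_0$. Smaller $\theta$ follow by Jensen's inequality. □

*Proof of Theorem 3.*

**(i) Proof of (a).** By (10), a batch of size $b$ contributes at most $C\log(b+1)$ in conditional mean. Sum over the stages as in (5).

**(ii) Proof of (b).** Split $h\circ\varphi$ into at most $2k$ pieces, each monotone and of constant sign on an interval. The function $Z$ is additive over the pieces, and restriction to intervals keeps the VC-dimension finite. After reflecting $x$ or changing the sign of $\epsilon$, it suffices to bound $E\sup_G Z$ for a VC class $G$ of nonnegative functions, containing zero, such that
$$g(x)>0\ \Longrightarrow\ g\text{ is nonincreasing on }[x,\infty).\tag{11}$$

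Put $s=\log n$ and $\theta=\theta_0/2$. A *state* is a pair $\omega=(x_0,H)$ with $H=2^jn^{-1/2}\le s$ for some $j\ge0$. It represents the class $G_\omega=\{g\in G:g(x_0)\ge H\}$. We add an initial state $(\infty,n^{-1/2})$ representing $G$. Let $\Psi_t(\omega)$ be the supremum of $E\sup_{G_\omega}e^{\theta Z}$ over designs with $t$ batches, each of size at most $n$. We claim that, for suitable constants $C_2$ and $\gamma$,
$$\Psi_t(\omega)\le(C_2s^{C_2})^t(s/H)^\gamma.\tag{12}$$
At the initial state, with $t=r$, this gives (b) by Jensen's inequality.

The case $t=0$ is clear. For the induction step, sort the first batch. Until the last display of this part, norms and $Z$ refer to that batch. The functions with $\|g\|>s$ keep their state, and by (10) they satisfy
$$E\sup e^{\theta Z}\le(n+1)^Ce^{-\theta s^2/8}\le C.$$

Let $g\in G_\omega$ have $\|g\|\le s$. By (11):

* among the batch points at or to the left of $x_0$, only the nearest $\lfloor s^2/H^2\rfloor$ can have $g_i>0$;
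* at the $l$-th batch point to the right of $x_0$, we have $g_i\le s/\sqrt l$.

Both statements also hold in the initial state, since there $s^2/H^2\ge n$.

Let $H'$ be the largest $u\in\{2H,4H,\dots\}$ for which $\#\{i:g_i\ge u\}\ge(su)^{-2}$. If there is none, put $H'=H$ and keep the state. We have $H'\le s$, so $H'$ has at most $Cs$ possible values.

If $H'>H$, then $\{i:g_i\ge H'\}$ is a run of at least $w=\lceil(sH')^{-2}\rceil$ consecutive indices. It lies in a window of at most $2s^2/H^2$ consecutive indices determined by $\omega$. The run contains an index $i$ divisible by $w$, and we assign to $g$ the state $(X_i,H')$. For each $H'$, at most $3s^4(H'/H)^2$ states can arise.

It remains to bound the first-stage contribution of the functions with a given $H'$. Write $g=g'+g''$ with $g'=\min(g,2H')$, so that $Z(g)\le Z(g')+\langle\epsilon,g''\rangle$. By the two properties above, the vectors $g'$ have an envelope of squared norm at most
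$$4s^2(H'/H)^2+s^2\log(en)\le Cs^3(H'/H)^2.$$
By maximality of $H'$,
$$\|g''\|^2\le\sum_{u=2H',4H',\dots;\ u\le s}4u^2\,\#\{i:g_i\ge u\}\le C/s.$$
Apply (10) to $g'$, and apply (9) to $g''$ with $Q=n+1$ and $\sigma^2=C/s$. The latter bound is $O(1)$. By the Cauchy–Schwarz inequality, $E\sup e^{\theta Z}\le C(sH'/H)^{C_3}$ over these functions, for a constant $C_3$.

Sum over the new states and condition on the first responses, as in Lemma 6. The induction hypothesis gives
$$\Psi_t(\omega)\le(C_2s^{C_2})^{t-1}\Big\{C\Big(\frac sH\Big)^\gamma+\sum_{H'}Cs^{C_3+4}\Big(\frac{H'}H\Big)^{C_3+2}\Big(\frac s{H'}\Big)^\gamma\Big\}.$$
With $\gamma=C_3+2$ the powers of $H'$ cancel, and (12) follows for $C_2$ large enough.

**(iii) Proof of (c).** Suppose (1) is impossible for some $m$. It is then also impossible for $h\circ\mathcal F$, because $h$ is odd and increasing, and $h(mu)\le mh(u)$ for $u\ge0$.

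Fix a batch and $0<u\le\sigma$. For each index $i$ with $\bar g_i^\sigma>u$, choose $g^{(i)}\in G_\sigma$ with $|g_i^{(i)}|>u$. Join $i$ to those other such indices $j$ for which $|g_j^{(i)}|>u/m$. The resulting graph has average degree at most $2m^2\sigma^2/u^2$, and it has no independent set of size $m$. By Turán's theorem it has at most $C\sigma^2/u^2$ vertices. Hence
$$\|\bar g^\sigma\|^2\le\int_0^\sigma2u\min(n,C\sigma^2/u^2)\,du\le C\sigma^2\log n.$$
By (10), each stage contributes at most $C\log\log n$.

For the second assertion, use (1) with $M$ in place of $m$, and normalize so that $\varphi_i(x_i)=1$. Keep $m$ of the points and let $M\to\infty$. On these points, the values of $a\varphi_i$ converge to those of $a\mathbf 1_{\{x_i\}}$. The one-stage bound (7) therefore holds for $\mathcal F$, and $m=\lfloor n/(2\log^2n)\rfloor$ gives the result. □
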